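# The Resolution Limit of Flow Samplers: Explicit, Implicit and Equilibrium Integration of an Exact Field

Claude

*Autonomous unpublished manuscript*

## Abstract

Even an exact flow-matching field produces modes of the wrong width when it is integrated in finitely many steps. For a symmetric mixture of two Gaussians of width $\sigma$, Ageev et al. (2026) prove that $T$ uniform explicit Euler steps incur Wasserstein error at least $\sigma/(2\sqrt2)$, provided $\sigma T\le 1/(2\sqrt2)$. We remove this restriction and extend the analysis to implicit samplers. For every $T\ge2$, explicit Euler has error at least $\sigma/(\sqrt2(1+4\sigma T))$. Implicit Euler with the sign-preserving root has error at least $1/(4\sqrt2\,T)$, however narrow the modes are. A second bound allows any roots and any dimension $d$. It gives error of order at least $\sqrt d/T$ for targets made of $e^{O(d)}$ sufficiently narrow clusters.

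We then consider all samplers that linearly combine one field value per uniform grid time and do not know the width. For targets with one Gaussian mode or two at a fixed separation, the smallest width they can sample to fixed relative accuracy is $\Theta(1/T)$ for both Euler schemes, $\Theta(1/(T\log T))$ for the best explicit sampler, and $e^{-\Theta(T)}$ for the best equilibrium sampler. All results assume the exact field and exact arithmetic.

## 1 Introduction

Flow policies produce actions by integrating a velocity field from Gaussian noise (Lipman et al., 2023). Precise control calls for narrow modes, while latency permits only a few integration steps. It is therefore useful to know how narrow a mode a given sampler can reproduce.

Ageev et al. (2026) study this question for $\pi^\star_{m,\sigma}=\frac12\mathcal N(-m,\sigma^2)+\frac12\mathcal N(m,\sigma^2)$. For the law $\pi^{\rm ex}$ of $T$ uniform explicit Euler steps, they prove
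$$
1/T\ge2\sqrt2\,\sigma\quad\Longrightarrow\quad W_2(\pi^{\rm ex},\pi^\star_{m,\sigma})\ge\frac{\sigma}{2\sqrt2}.\tag{1}
$$
This motivates their policy, DEFlow, which solves the implicit Euler equations as one equilibrium system. Their argument gives no information on fine grids, and it does not cover implicit Euler. It also leaves open whether the obstacle is explicitness or only Euler's choice of coefficients.

We address all three points. On the same mixture, implicit Euler has a resolution limit of the same order as explicit Euler, and its error is asymptotically larger when $\sigma=o(1/T)$. Equilibrium solving with other coefficients, however, improves exponentially on every explicit linear sampler that uses the same grid.

The paper makes three contributions.

- **A bound for every grid.** For one-dimensional Gaussian mixtures with a common width and bounded centers, a seed-by-seed comparison bounds the error of both Euler schemes from below. The implicit bound needs a condition on the choice of root. The explicit bound strictly improves (1).
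- **An error floor for every root.** For any target of finite variance in $\mathbb R^d$, we bound the error of implicit Euler from below in terms of the entropy and width of the target's clusters.
- **Resolution limits.** For one or two Gaussian modes on the uniform grid, we prove matching orders for the Euler schemes, for the best explicit sampler, and for the exponent of the best equilibrium sampler.

## 2 Background and Related Work

### 2.1 Exact Flow-Matching Fields

Let $A\sim\pi^\star$ and $Z\sim\mathcal N(0,I_d)$ be independent, and put $I_t=(1-t)Z+tA$. The exact field is $v(x,t)=\mathbb E[A-Z\mid I_t=x]$, with $v(x,1)=x$. Suppose $A=M+\sigma G$, where $G$ is standard Gaussian and independent of the center $M$. Then
$$
v(x,t)=b_tx+\frac{1-t}{q_t}\,\mathbb E[M\mid I_t=x],\qquad q_t=(1-t)^2+\sigma^2t^2,\qquad b_t=\frac{\dot q_t}{2q_t}.\tag{2}
$$
For bounded $M$ and $\sigma>0$, the flow of $v$ carries $\mathcal N(0,I_d)$ to the law of $I_t$. For $\pi^\star_{m,\sigma}$, the conditional mean is $m\tanh(mtx/q_t)$.

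### 2.2 Finite-Step Error

The closest earlier result is (1). For a single Gaussian, explicit Euler multiplies the standard deviation by a product of cosines; see Li and Wang (2026). Theorem 1 turns this identity into an inequality for mixtures. Obzherin and Khrulkov (2026) and Z. Liu et al. (2026) compute leading-order Euler errors.

Zhao et al. (2026) bound from below the mass that explicit Euler leaves between two atoms. Theorem 1 instead concerns the tails outside the modes. They also prove a density-ratio identity for explicit steps, to which inequality (11) below is closely related.

### 2.3 Solver Design and Rational Approximation

Shaul et al. (2024) learn explicit solvers with free coefficients. Levy and Elad (2026) tune a schedule to sample a known Gaussian exactly. J. Liu (2026) and Becker et al. (2026) connect Gaussian sampling to rational approximation of the square root, and the latter obtain optimal Zolotarev bounds. Those two works choose the noise levels freely, which amounts to choosing the poles.

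We use the same connection but hold the times fixed. An explicit sampler then has prescribed poles, whereas an equilibrium solve (Bai et al., 2019) can move them. Our approximation tools are classical: Newman's (1964) inequality, Chebyshev–Markov functions and Bernstein-type estimates for prescribed poles (Borwein et al., 1994), and the geometric quadrature also used by J. Liu (2026).

## 3 The Finite-Step Sampling Problem

**Two Euler schemes.** Fix a grid $0=t_0<\dots<t_T=1$ with $T\ge2$ and a standard Gaussian seed $x_0=z$. The explicit and implicit updates are
$$
x_k=x_{k-1}+(t_k-t_{k-1})v(x_{k-1},t_{k-1}),\qquad x_k=x_{k-1}+(t_k-t_{k-1})v(x_k,t_k).
$$
Their endpoints are $X^{\rm ex}$ and $X^{\rm im}$, with laws $\pi^{\rm ex}$ and $\pi^{\rm im}$. The exact flow from the same seed ends at $X$.

**The choice of root.** An implicit step may have several solutions. A *root rule* selects one measurably, possibly at random. Suppose $d=1$ and $M\in[m_-,m_+]$. A rule is *outward* if it picks a root $x_k\ge t_km_+$ whenever $x_{k-1}>t_{k-1}m_+$ and such a root exists, and acts symmetrically at $m_-$.

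For $\pi^\star_{m,\sigma}$, the map $x_k\mapsto x_{k-1}$ is odd, is convex on $[0,\infty)$, and tends to infinity. Hence exactly one root has the sign of $x_{k-1}\ne0$. Choosing it defines the *sign rule*, which is outward.

**Equilibrium samplers.** On the uniform grid $t_k=k/T$, an *equilibrium sampler* solves
$$
x_k=\alpha_kz+\sum_{j=0}^TB_{kj}v(x_j,t_j)\quad(0\le k\le T)
\qquad\text{and returns}\qquad \alpha_*z+\sum_{j=0}^T\beta_jv(x_j,t_j).\tag{3}
$$
The coefficients are arbitrary real numbers. We require a unique solution on the single-Gaussian targets under consideration, and allow any root rule on the others. The sampler is *explicit* if some ordering of the indices makes $B$ strictly triangular. Both Euler schemes have the form (3).

**Resolution.** Fix $m>0$ and $\varepsilon\in(0,1)$. A sampler with output law $\hat\pi$ *resolves* $\sigma_0\in(0,1]$ if
$$
W_2(\hat\pi,\pi^\star_{m',\sigma})\le\varepsilon\sigma\qquad\text{for all }\sigma\in[\sigma_0,1]\text{ and }m'\in\{0,m\}.
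$$
Its coefficients may depend on $T,m,\varepsilon,\sigma_0$, but not on the target parameters $(m',\sigma)$. The *resolution limit* $\sigma_*$ of a class of samplers is the infimum of the widths resolved by its members.

## 4 Results

### 4.1 Both Euler Schemes on an Arbitrary Grid

Let $\theta_t\in[0,\pi/2]$ be the polar angle of $(1-t,\sigma t)$, and set
$$
c_k=\cos(\theta_{t_k}-\theta_{t_{k-1}}),\qquad C_k=c_1\cdots c_k,\qquad C_0=1.
$$

**Theorem 1.** *Let $d=1$, $\sigma>0$ and $A=M+\sigma G$ with $M\in[m_-,m_+]$. Let $f$ be the distance to $[m_-,m_+]$. For every grid, every seed and every outward rule,*
$$
f(X^{\rm ex})\le C_Tf(X),\qquad f(X^{\rm im})\ge f(X)/C_T.
$$
*Consequently, for $1\le p<\infty$,*
$$
W_p(\pi^{\rm ex},\pi^\star)\ge(1-C_T)\|f(A)\|_p,\qquad W_p(\pi^{\rm im},\pi^\star)\ge(C_T^{-1}-1)\|f(A)\|_p.
$$
*All four inequalities are equalities when $m_-=m_+$.*

For two modes, $\|f(A)\|_2\ge\sigma/\sqrt2$, so the explicit error is at least $\sigma(1-C_T)/\sqrt2$. The estimate behind (1) is $\sigma[1/\sqrt2-C_T]_+$. It is always smaller, and it vanishes once $C_T\ge1/\sqrt2$.

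**Corollary 2.** *On the uniform grid, with the sign rule, for all $m,\sigma>0$ and $T\ge2$,*
$$
W_2(\pi^{\rm ex},\pi^\star_{m,\sigma})\ge\frac{\sigma}{\sqrt2\,(1+4\sigma T)},\qquad W_2(\pi^{\rm im},\pi^\star_{m,\sigma})\ge\frac1{4\sqrt2\,T}.
$$
*Under the hypothesis of (1), the explicit error is at least $\sqrt2\,\sigma/3$.*

### 4.2 Implicit Euler with Arbitrary Roots and Targets

The next bound needs neither Gaussian modes nor invertible steps. One may think of $J$ as a cluster label.

**Theorem 3.** *Let $A\sim\pi^\star$ have finite second moment in $\mathbb R^d$. Let $J$ be a discrete random variable, jointly distributed with $A$, of entropy $H<\infty$ in nats. Put $\delta^2=\mathbb E|A-\mathbb E[A\mid J]|^2$. For every grid and every root rule,*
$$
W_2(\pi^{\rm im},\pi^\star)\ge\frac{1-t_{T-1}}{t_{T-1}}\sqrt d\;e^{-1.6H/d}-\sqrt2\,\delta .
$$

Equality holds for a point mass with constant $J$. On the uniform grid, the error is $\Omega(\sqrt d/T)$ whenever $H=O(d)$ and $\delta$ is a small enough multiple of $\sqrt d/T$. No assumption is made on the positions of the clusters.

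**Corollary 4.** *Fix $m>0$ and use the uniform grid.*

1. *There is $T_0(m)$ such that $W_2(\pi^{\rm im},\pi^\star_{m,\sigma})\ge1/(4\sqrt2\,T)$ for all $T\ge T_0(m)$, all $\sigma>0$ and every root rule.*
2. *For each $N$, uniformly over $0<\sigma\le1/T$, we have $W_2(\pi^{\rm ex},\pi^\star_{m,\sigma})\le3\sigma+O_{m,N}(T^{-N})$.*

*In particular, the ratio of implicit to explicit error tends to infinity when $T\to\infty$ and $\sigma T\to0$.*

### 4.3 The Best Explicit and Equilibrium Samplers

**Theorem 5.** *Fix $m>0$ and $\varepsilon\in(0,1)$. On the uniform grid, as $T\to\infty$:*

*(a) Explicit Euler, and implicit Euler with the sign rule, each have $\sigma_*=\Theta(1/T)$.*

*(b) The class of explicit samplers (3) has $\sigma_*=\Theta\big(1/(T\log T)\big)$.*

*(c) The class of all equilibrium samplers (3) satisfies*
$$
\frac{\pi^2}{\log(40/\varepsilon)}-o(1)\le\frac{\log(1/\sigma_*)}{T}\le\frac{\pi^2}{\log(1/\varepsilon)}.
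$$
*The left inequality is achieved by samplers with a unique equilibrium for every seed and every target considered.*

The two constants in (c) have ratio tending to one as $\varepsilon\to0$. The lower bound in (b) also holds for arbitrary, possibly repeated, evaluation times in $[0,1]$. Any explicit sampler that resolves $\sigma_0$ satisfies
$$
\sigma_0\ge\frac{(1-\varepsilon)^2}{1536\,\Lambda},\qquad\Lambda=1+\sum_{j:\,0<t_j<1}\frac1{1-t_j}.\tag{4}
$$
This includes explicit Runge–Kutta and multistep methods of any order with such times.

## 5 Limitations and Costs

**Exact fields.** DEFlow trains its field through the discrete sampler, so the learned field can compensate for discretization. Our results concern its motivating analysis and do not contradict its experiments. We do not study policy gradients.

**Precision and cost.** The samplers in Theorem 5(b,c) are existence results. They use very large coefficients, visit times out of order, and evaluate the field far from typical samples. High precision is unavoidable in (c), because the fields of $\mathcal N(0,\sigma^2)$ and $\mathcal N(0,4\sigma^2)$ differ by only $O(\sigma^2T^3)|x|$ on the grid. We count the unknowns in (3), not root-finder iterations. The separation is for a fixed uniform grid.

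**Targets.** The lower bounds in Theorem 5(b,c) use the member $m'=0$ and are worst cases over the width. For two isotropic modes in dimension $d\ge2$, every coordinate orthogonal to the modes has $m'=0$, so they apply to that two-mode family itself. The upper bounds use symmetry and a fixed separation.

## 6 Conclusion

On the two-mode mixture, both Euler schemes have an error floor at every step count, and switching to implicit Euler does not improve the order of the resolution limit. The equilibrium formulation is nevertheless more powerful on a fixed grid. With an exact field and suitable coefficients, it resolves exponentially smaller widths than any explicit sampler of the form (3).

## A Additional Derivations

### A.1 Normalized Coordinates

Put $u=x/\sqrt{q_t}$ and $\lambda_t=t/\sqrt{q_t}$. On a grid, write $\lambda_k$ for $\lambda_{t_k}$ and $\Delta_k=\lambda_k-\lambda_{k-1}$.

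The posterior of $M$ is its prior reweighted by $e^{-|u-\lambda M|^2/2}$. Denote its mean by $D(u,\lambda)$ and its covariance by $\Sigma$, so that $\partial_uD=\lambda\Sigma$. Direct calculation gives
$$
1-tb_t=\frac{1-t}{q_t},\qquad 1+(t'-t)b_t=\frac{(1-t)(1-t')+\sigma^2tt'}{q_t}=\sqrt{\frac{q_{t'}}{q_t}}\cos(\theta_{t'}-\theta_t).\tag{5}
$$
Thus $\dot\lambda_t=(1-t)q_t^{-3/2}$, and the exact flow is $du/d\lambda=D(u,\lambda)$. The explicit and implicit schemes become, respectively,
$$
\hat u_k=c_k\hat u_{k-1}+(\lambda_k-c_k\lambda_{k-1})D(\hat u_{k-1},\lambda_{k-1}),\tag{6}
$$
$$
\hat u_{k-1}=c_k\hat u_k-(c_k\lambda_k-\lambda_{k-1})D(\hat u_k,\lambda_k).\tag{7}
$$
The coefficients in parentheses are nonnegative, since by (2) they are positive multiples of $1-t_{k-1}$ and $1-t_k$. For $\sigma=0$, the formulas hold at times $t<1$ with $c_k=1$.

### A.2 Trajectories outside the modes are convex

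**Proof of Theorem 1.** Replacing $M$ by $M-m_+$ and $x$ by $x-tm_+$ commutes with the flow and with both schemes. We may therefore assume $m_+=0$. Then $g=-D$ is nonnegative and nonincreasing in $u$.

Along an exact trajectory, the logarithm of the posterior weight has $\lambda$-derivative $(u-\lambda M)(M-D)$. Its covariance with $M$ is the derivative of $D$, so
$$
\frac{d^2u}{d\lambda^2}=\mathbb E_{\rm post}\big[(M-D)^2(u-\lambda M)\big]\ge0\qquad\text{whenever }u\ge0.\tag{8}
$$
Trajectories are nonincreasing. A trajectory that is nonnegative at some time is therefore nonnegative and convex up to that time. Write $u_k$ for the exact trajectory at $\lambda_k$.

*Explicit scheme.* Suppose $u_T\ge0$. We show by induction that $\hat u_k\le C_ku_k$, which holds at $k=0$. The map (6) is increasing, and $\lambda_k-c_k\lambda_{k-1}\ge\Delta_k$. Hence
$$
\hat u_k\le C_ku_{k-1}-\Delta_kg(C_{k-1}u_{k-1},\lambda_{k-1})\le C_k\big[u_{k-1}-\Delta_kg(u_{k-1},\lambda_{k-1})\big]\le C_ku_k.
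$$
The last step is the tangent-line inequality from (8).

If $u_T<0$, the seed lies below the seed whose exact endpoint is zero. Monotonicity then gives $\hat u_T\le0$. Thus $(X^{\rm ex}-m_+)_+\le C_T(X-m_+)_+$ for all seeds. Adding the reflected inequality proves the explicit claim.

*Implicit scheme.* Suppose $u_T>0$, and assume inductively that $\hat u_{k-1}\ge u_{k-1}/C_{k-1}$.

For $0\le w\le u_k$, the exact trajectory through $(w,\lambda_k)$ is convex up to $\lambda_k$ and does not lie above $u$. Hence $w+\Delta_kg(w,\lambda_k)\le u_{k-1}<u_{k-1}/C_k$. For $u_k\le w<u_k/C_k$, monotonicity of $g$ gives
$$
w+\Delta_kg(w,\lambda_k)<\big[u_k+\Delta_kg(u_k,\lambda_k)\big]/C_k\le u_{k-1}/C_k.
$$
The right side of (7), evaluated at $w$, is at most $c_k[w+\Delta_kg(w,\lambda_k)]$. It is therefore below $\hat u_{k-1}$ on $[0,u_k/C_k)$, and it tends to infinity with $w$. So a nonnegative root exists, and every such root is at least $u_k/C_k$. An outward rule selects one, which completes the induction. The case $X<m_-$ is symmetric, and the case $f(X)=0$ is trivial.

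Since $f$ is 1-Lipschitz, $W_p$ is at least the difference between the $L^p$ norms of $f$ under the two laws. As $X\sim\pi^\star$, the Wasserstein bounds follow. If $m_-=m_+$, the three endpoints are $m_++\sigma z$, $m_++C_T\sigma z$ and $m_++\sigma z/C_T$, which gives equality. ∎

**Proof of Corollary 2.** Put $s=\sigma T$. The two displayed bounds follow from Theorem 1 and the estimate
$$
1/C_T\ge1+1/(4s).\tag{9}
$$
To prove (9), note that the last $n\le T$ steps cover an angle of at least $\arctan(n/s)$. Taking $n=1$ gives $1/C_T\ge\sqrt{1+s^{-2}}$. This proves (9) for $s<1$. It also gives $C_T\le1/3$ under the hypothesis of (1), which is the last claim of the corollary.

By $-\log\cos x\ge x^2/2$ and Cauchy–Schwarz, $n$ steps covering an angle $\vartheta$ force $1/C_T\ge1+\vartheta^2/(2n)$. For $s>T$, take $n=T$ and $\vartheta=\pi/2$. For $1\le s\le T$, take $n=\lceil s\rceil$, so that $x=n/s\in[1,2]$. Concavity gives $\arctan x\ge0.46+0.32x\ge\sqrt{x/2}$, and (9) follows. ∎

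### A.3 Implicit steps can remove only a limited amount of entropy

**Proof of Theorem 3.** Assume the distance is finite, and use Section A.1 with $\sigma=0$ and $M=A$. Set $U=\hat u_{T-1}$ and $\lambda=\lambda_{T-1}=t_{T-1}/(1-t_{T-1})$. Since $v(x,1)=x$, the last step gives $X^{\rm im}=U/\lambda$.

The earlier steps read $\hat u_{k-1}=\hat u_k-\Delta_kD_k$, where $D_k=D(\hat u_k,\lambda_k)$. Their composition is a smooth map $\Gamma$ with $\Gamma(U)=z$, whichever roots were chosen.

*Jacobian.* Step $k$ has Jacobian $I-\Delta_k\lambda_k\Sigma_k$. For $x\ge0$ we have $\log|1-x|\le0.3x$; on $x>1$, the difference of the two sides has maximum $\log(10/3)-1.3<0$. Therefore
$$
\log|\det\partial\Gamma|\le0.3\sum_{k=1}^{T-1}(\lambda_k^2-\lambda_{k-1}^2)\operatorname{tr}\Sigma_k.\tag{10}
$$

*A telescoping potential.* The Gibbs variational principle states that
$$
\phi(u,\lambda):=-\log\mathbb E\,e^{-|u-\lambda A|^2/2}=\min_Q\Big\{\tfrac12\mathbb E_Q|u-\lambda A|^2+\mathrm{KL}(Q\,\|\,\pi^\star)\Big\},
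$$
with the minimum attained at the posterior. Use the posterior at step $k$ as a competitor at step $k-1$. Since $\hat u_{k-1}-\lambda_{k-1}D_k=\hat u_k-\lambda_kD_k$, only the variance term changes:
$$
\phi(\hat u_{k-1},\lambda_{k-1})\le\phi(\hat u_k,\lambda_k)-\tfrac12(\lambda_k^2-\lambda_{k-1}^2)\operatorname{tr}\Sigma_k.\tag{11}
$$
As $\phi(z,0)=|z|^2/2$, the sum in (10) at a point $u$ is at most $2\phi(u,\lambda)-|\Gamma(u)|^2$.

For a Borel set $E$ we have $\mathbb P(U\in E)\le\mathbb P(z\in\Gamma(E))$. By the area formula, $U$ therefore has a density satisfying
$$
p_U(u)\le(2\pi)^{-d/2}\exp\Big(-\tfrac12|\Gamma(u)|^2+0.3\big[2\phi(u,\lambda)-|\Gamma(u)|^2\big]\Big).\tag{12}
$$

*Entropy comparison.* Couple $X^{\rm im}$ and $A$ optimally, and draw $J$ from its law given $A$. Then draw $A'$ from the law of $A$ given $J$, conditionally independently of everything else. We have
$$
A'\sim\pi^\star,\qquad \|A-A'\|_2=\sqrt2\,\delta,\qquad I(U;A')\le H.
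$$
Define $\gamma$ by $\mathbb E|U-\lambda A'|^2=\gamma d$. Taking $Q$ to be the law of $A'$ given $U$ shows that $\mathbb E\phi(U,\lambda)\le\gamma d/2+H$. By (12) and the Gaussian maximum-entropy bound, the differential entropy satisfies
$$
\tfrac d2\log(2\pi e)-0.3(\gamma d+2H-d)\le h(U)=I(U;A')+h(U\mid A')\le H+\tfrac d2\log(2\pi e\gamma).
$$
If $\gamma\le1$, this gives $\sqrt\gamma\ge e^{-1.6H/d}$. The same inequality is trivial if $\gamma>1$. Finally,
$$
\sqrt{\gamma d}/\lambda=\|X^{\rm im}-A'\|_2\le W_2(\pi^{\rm im},\pi^\star)+\sqrt2\,\delta.\qquad∎
$$

**Proof of Corollary 4(1).** If $\sigma(T-1)\le0.1$, apply Theorem 3 with $H=\log2$ and $\delta=\sigma$. The error is at least $(2^{-1.6}-0.1\sqrt2)/(T-1)>0.18/T$, which suffices.

Now let $\sigma(T-1)>0.1$. We show that for large $T$ the root is unique whenever $|x_{k-1}|>t_{k-1}m$. Every rule is then outward, so Theorem 1 and (9) apply. With $t=t_k$, the step reads $x_{k-1}=\alpha x_k-\beta\tanh(mtx_k/q_t)$, where
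$$
\alpha\ge\frac{(1-t)^2}{q_t},\qquad\alpha>0,\qquad\beta=\frac{m(1-t)}{Tq_t}=\frac{m(T-k)}{(T-k)^2+\sigma^2k^2}.
$$
The right side is strictly increasing if $m^2/T<(1-t)^3$. For large $T$, this covers all $t\le0.995$.

For $t>0.995$ and $T\ge250$, we have $\beta\le m/1.01\le t_{k-1}m$. A root of the opposite sign would require $|x_{k-1}|<\beta$, so there is none. ∎

### A.4 Both schemes converge above the grid scale

From here on, implied constants may depend on $m$.

**Lemma 6.** *Fix $1\le p<\infty$ and $m'\in\{0,m\}$, and let $0<\sigma\le1$. Run explicit Euler, or implicit Euler with the sign rule, on $0=t_0<\dots<t_n\le1$ with steps at most $h$. Put $\eta=h(1+\lambda_n)$. Then $\|\hat u_n-u_n\|_p\to0$ as $\eta\to0$, uniformly in $\sigma$ and the grid. For small $\eta$ and $z\neq0$, also $\hat u_n/z\ge1/2$.*

*Proof.* We have $q_t^{-1/2}\le1+\lambda_t$ and $\sigma\lambda_t\le1$. Hence $\dot\lambda_t\le(1+\lambda_t)^2$ and $\dot\theta_t=\sigma/q_t\le2(1+\lambda_t)$. It follows that
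$$
1+\lambda_k\le e^\eta(1+\lambda_{k-1}),\qquad\sum_k(1-c_k)\le2\eta.
$$
Let $E_k=C_k$ for the explicit scheme and $E_k=1/C_k$ for the implicit one. Then $E_k=1+O(\eta)$. If $m'=0$, then $\hat u_n=E_nz$ and we are done.

Let $m'=m$ and, by symmetry, $z>0$. With $w_k=\hat u_k/E_k$ and $s_k=m\lambda_k/E_k$, both (6) and (7) become
$$
w_k=w_{k-1}+(s_k-s_{k-1})\tanh(E_j^2s_jw_j),\qquad0\le s_k-s_{k-1}\le O(\eta)(1+s_{k-1}),\tag{13}
$$
where $j=k-1$ or $j=k$. The $w_k$ are positive and nondecreasing, which proves the last claim.

Take $\eta$ small enough that $E_j^2\ge1/2$ and $1+s_k\le2(1+s_{k-1})$. The tanh in (13) is then at least $\tanh(s_{k-1}w_{k-1}/2)$. Put $\xi_k=w_k-s_k$. If $w_i\ge\kappa>0$, the bound $1-\tanh x\le2e^{-2x}$ gives, for $k\ge i$,
$$
0\le\xi_i-\xi_k\le2\sum_{l>i}(s_l-s_{l-1})e^{-\kappa s_{l-1}}\le2\int_{s_i}^\infty e^{-\kappa(s-1)/2}\,ds.\tag{14}
$$

*Convergence for a fixed seed.* In the variable $s=m\lambda$, the exact flow is $u'=\tanh(su)$. The function $\xi(s)=u(s)-s$ satisfies $|\xi'(s)|\le2e^{-2zs}$.

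On a bounded interval $[0,K]$, (13) is Euler's method for this equation with steps $O(\eta)$ and a perturbation $O(\eta)$ of the field. It converges uniformly there by the discrete Grönwall inequality. Beyond $K$, both $\xi$ and the sequence $\xi_k$ vary by an amount that tends to zero as $K\to\infty$, by (14) with $\kappa=z$. Thus $\xi_n-\xi(s_n)\to0$. Since $\xi$ and $s\xi'(s)$ are bounded,
$$
\hat u_n-u_n=E_n\xi_n-\xi(E_ns_n)\to0.
$$

*Domination.* Fix an integer $N>p$. If $s_{k-1}\ge2^{N+1}$ and $w_{k-1}\le1$, then
$$
\frac{w_k}{w_{k-1}}\ge1+\frac{s_k-s_{k-1}}2\ge\Big(\frac{1+s_k}{1+s_{k-1}}\Big)^N.
$$
Here we used $\tanh x\ge x/2$ and $(1+x)^N\le1+2^Nx$ on $[0,1]$.

Let $i$ be the first index with $w_i>1$, or $i=n$ if there is none. Multiplying these inequalities and using $w_k\ge z$ gives $s_i=O_N(1+z^{-1/N})$. By (14) with $\kappa=1$, we have $-s_i-4\sqrt e\le\xi_n\le z$.

The resulting bound $O_N(1+z+z^{-1/N})$ also holds for $|\xi(s)|$, since the exact solution is a limit of schemes (13) with $E_j=1$. This bound lies in Gaussian $L^p$. Dominated convergence along any sequence of parameters with $\eta\to0$ proves the lemma. ∎

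Put $\rho=1/\lambda_n$, $Y=\rho u_n$ and $\hat Y=\rho\hat u_n$. Then $Y\sim\pi^\star_{m',\rho}$, and the lemma gives
$$
\|\hat Y-Y\|_p=o(\rho),\qquad\big\||\hat Y|-m'\big\|_p\le(\|G\|_p+o(1))\rho.\tag{15}
$$
For $m'=m$, Markov's inequality then gives $\mathbb P(|\hat Y|<m/2)=O_p(\rho^p)$.

**Proof of Corollary 4(2).** It suffices to treat large $T$. Take $n=T-\lceil\sqrt T\rceil$, so that $\rho\sim T^{-1/2}$ and (15) applies. By (6), the variables $y_k=\hat u_k/\lambda_k$ satisfy
$$
y_k=\omega_ky_{k-1}+(1-\omega_k)m\tanh(m\lambda_{k-1}^2y_{k-1}),\qquad\omega_k=c_k\lambda_{k-1}/\lambda_k\in[0,1].
$$
Here $y_n=\hat Y$, $y_T=X^{\rm ex}$ and $\prod_{k>n}\omega_k\le\sigma/\rho$.

If $|\hat Y|<m/2$, then $|y_T|\le m$. Otherwise all later $|y_k|$ are at least $m/2$, and
$$
\big||y_T|-m\big|\le\frac\sigma\rho\big||\hat Y|-m\big|+2me^{-m^2/\rho^2}.
$$
Taking $p$ large shows that $\pi^{\rm ex}$ is within $2\sigma+O(T^{-N})$ of the uniform law on $\{\pm m\}$. The target is within $\sigma$ of that law. ∎

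**Proof of Theorem 5(a).** For $m'=0$, the relative errors are $1-C_T$ and $1/C_T-1$. By (9), both are at least $1/(1+4\sigma T)$, so $\sigma_*=\Omega(1/T)$. For the upper bound, apply Lemma 6 with $n=T$, where $\eta\le2/(\sigma T)$. ∎

### A.5 The available poles limit the resolution

We prove the lower bounds on $\sigma_*$ in Theorem 5(b,c). For $m'=0$, the field is $b_tx$, and (3) returns $R(\sigma)z$. By Cramer's rule, $R$ is a ratio of two determinants, each affine in every $b_{t_j}$.

The values $b_0=-1$ and $b_1=1$ are constant, while $q_t$ and $q_tb_t$ are affine in $\sigma^2$. Thus $R=P(\sigma^2)/Q(\sigma^2)$, where both degrees are at most the number of evaluation times in $(0,1)$. For an explicit sampler, the denominator determinant is one, so we may take $Q=\prod_{0<t_j<1}q_{t_j}$.

Suppose the sampler resolves $\sigma_0$. Then $R$ is continuous and nonzero on $[\sigma_0,1]$. After a change of sign if necessary,
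$$
|R(\sigma)-\sigma|\le\varepsilon\sigma\qquad(\sigma_0\le\sigma\le1).\tag{16}
$$

**Free poles.** Newman (1964) proves that, for $0<a<b$ and $\zeta\in\mathbb C$,
$$
\int_a^b\log\left|\frac{x-\zeta}{x+\zeta}\right|\frac{dx}x\ge-\frac{\pi^2}2.
$$
The nonzero polynomial $\Pi(\sigma)=P(\sigma^2)-\sigma Q(\sigma^2)$ has degree at most $2T-1$. By (16), $|\Pi(\sigma)/\Pi(-\sigma)|\le\varepsilon$ on $[\sigma_0,1]$. Summing Newman's inequality over the roots of $\Pi$ gives
$$
\log(1/\varepsilon)\log(1/\sigma_0)\le\pi^2T.
$$
This is the right inequality in (c).

**Prescribed poles.** Substitute $y=\sigma/\sqrt{1-\sigma^2}$. For an explicit sampler, $R$ becomes
$$
\tilde R(y)=\frac{\tilde P(y^2)}{\prod_j(1+\mu_j^2y^2)},\qquad\mu_j=\frac{\sqrt{(1-t_j)^2+t_j^2}}{1-t_j}\le\frac1{1-t_j}.
$$
This function is even and bounded at infinity. Put $a=1/(3\Lambda)$ and $K=\sup_{y\in\mathbb R}|\tilde R(y)|/|y+ia|<\infty$. The function
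$$
\frac{\tilde R(y)}{y+ia}\prod_j\frac{1+i\mu_jy}{1-i\mu_jy}
$$
is holomorphic in the closed upper half-plane and vanishes at infinity. By the maximum principle, its modulus there is at most $K$. Moreover,
$$
\prod_j\frac{1+\mu_ja}{1-\mu_ja}\le\frac{1+\Lambda a}{1-\Lambda a}=2.
$$
Together with evenness, this gives $|\tilde R|\le4Ka$ on the disc $|y|\le a$. The Schwarz lemma, applied in the variable $y^2$, yields
$$
|\tilde R(y)-\tilde R(0)|\le8K|y|^2/a\qquad(|y|\le a).\tag{17}
$$

Suppose (4) fails, so that $\sigma_0<(1-\varepsilon)^2a/512$. Let $\sigma_1=4\sigma_0/(1-\varepsilon)$. The corresponding points $y_0<y_1$ satisfy $y_i\le\sqrt2\,\sigma_i\le a/8$.

For real $|y|\ge y_0$, (16) gives $|\tilde R(y)|\le2|y|$. For $|y|\le y_0$, (17) gives
$$
|\tilde R(y)|\le2y_0+16Ky_0^2/a\le(1+K)a/4.
$$
Hence $K\le\max\{2,(1+K)/4\}$, and so $K\le2$. Using (16) and (17) again,
$$
2\sigma_0\le\tilde R(y_1)-\tilde R(y_0)\le\frac{32y_1^2}a\le\frac{1024\,\sigma_0^2}{(1-\varepsilon)^2a}<2\sigma_0.
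$$
This contradiction proves (4). On the uniform grid $\Lambda=O(T\log T)$, which gives the lower bound in (b). ∎

### A.6 Samplers that attain the limits

Both constructions first sample the modes at a coarse width. They then use the remaining grid times to narrow them. Throughout, $T$ is large.

**Coarse stage.** Let $\ell=\lceil T^{1/8}\rceil$, and let $n$ be the largest multiple of $\ell$ not exceeding $T-T^{1/4}$. Write
$$
r_k=\frac{T-k}k,\qquad\rho_k^2=r_k^2+\sigma^2,\qquad r=r_n\sim T^{-3/4},\qquad\rho=\rho_n.
$$
Run explicit Euler through the indices $0,\ell,2\ell,\dots,n$, and let $\hat Y$ be the result divided by $t_n$. Here $\eta=O(T^{-1/8})$, so (15) holds uniformly over $0<\sigma\le1$.

The field at index $n$ has not yet been used. Call an index $k<n$ *free* if $\ell\nmid k$. There are $T-o(T)$ free indices, and each has $r_k>r$.

**Each free index supplies one pole.** By (2) and (5), for $0<k<T$,
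$$
S_k(y):=\frac{t_k}{r_k}\big[y-v(t_ky,t_k)\big]=\frac{y-m'\tanh(m'y/\rho_k^2)}{\rho_k^2}.
$$
Let $e$ be a linear combination of $z$ and previously computed field values. For $0<w\le r_k^2$ and $L>0$, consider the equation
$$
y-(r_k^2-w)S_k(y)=Le.\tag{18}
$$
With $x_k=t_ky$, the coefficient of $x_k$ outside the field is $1+w/r_k\ne0$. So (18) can be written as a row of (3), and it is explicit when $w=r_k^2$.

The left side of (18) equals $[(\sigma^2+w)y+(r_k^2-w)m'\tanh(m'y/\rho_k^2)]/\rho_k^2$. This is an increasing bijection of $\mathbb R$, so the solution is unique. It satisfies
$$
\Big|\frac{S_k(y)}L-\frac e{\sigma^2+w}\Big|\le\frac m{L\sigma^2}.
$$
One free index therefore multiplies $e$ by $1/(\sigma^2+w)$, up to an error that tends to zero as $L\to\infty$, uniformly in the seed and in $\sigma\in[\sigma_0,1]$. We choose these constants $L$ last, so that their total effect on the output is $o(\sigma_0)$. We omit these errors below.

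**Narrowing the modes.** Suppose $F=F(\sigma)$ satisfies $|F\rho-\sigma|\le\varepsilon'\sigma$ with $\varepsilon'\le1$. Define $\mathcal T(y)=Fy+(1-F)m'\operatorname{sgn}y$. We claim that, uniformly over $e^{-10T}\le\sigma\le1$,
$$
W_2\big(\mathrm{Law}(\mathcal T(\hat Y)),\pi^\star_{m',\sigma}\big)\le(3\varepsilon'+o(1))\sigma.\tag{19}
$$
Both $\hat Y$ and $Y$ have the sign of $z$. By (15), $\|\mathcal T(\hat Y)-\mathcal T(Y)\|_2=F\cdot o(\rho)=o(\sigma)$. Representing $Y=M+\rho G$, we have
$$
\mathcal T(Y)-(M+\sigma G)=(F\rho-\sigma)G+(1-F)(m'\operatorname{sgn}Y-M).
$$
The first term has norm at most $\varepsilon'\sigma$. The second vanishes if $m'=0$. If $m'=m$, use
$$
|1-F|\le\frac{r^2}{\rho^2}+\frac{\varepsilon'\sigma}\rho,\qquad\|m\operatorname{sgn}Y-M\|_2\le2me^{-m^2/(4\rho^2)}.\tag{20}
$$
The part containing $\varepsilon'$ contributes at most $2\varepsilon'\sigma$. The other part contributes $O(r^2\sigma)$ when $\sigma\ge r$, and $e^{-\Omega(T^{3/2})}=o(\sigma)$ when $\sigma<r$. This proves (19).

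**The explicit sampler.** Let $\mathcal V$ be the span of $1$ and the functions $1/(\sigma^2+r_k^2)$ over free $k$. With the product and sum below also over free $k$, set
$$
\Omega(x)=\prod_k(r_k+x),\qquad\chi(\sigma^2)=\frac12\left[\frac{\Omega(i\sigma)}{\Omega(-i\sigma)}+\frac{\Omega(-i\sigma)}{\Omega(i\sigma)}\right],\qquad\Lambda'=\sum_k\frac1{r_k}.
$$
Then $\chi\in\mathcal V$, and $|\chi(\sigma^2)|\le1$ for real $\sigma$. For $0\le x\le r$ we have $\chi(-x^2)\ge\frac12e^{2\Lambda'x}$.

The terms $1/r_k$ increase with $k$, and each multiple of $\ell$ below $n$ is followed by a free index. Hence $\Lambda'$ lies between $\frac12\sum_{k<n}k/(T-k)$ and the full sum, so $\Lambda'=\Theta(T\log T)$.

The identity $\int_0^r\sqrt{r^2-x^2}\,(\sigma^2+x^2)^{-1}dx=\frac\pi2(\rho/\sigma-1)$ gives
$$
\rho^2-\sigma\rho=\frac{r^2}2+\frac2\pi\int_0^r\frac{x^2\sqrt{r^2-x^2}}{\sigma^2+x^2}\,dx.
$$
Define $\psi(\sigma^2)$ by multiplying the integrand on the right by $1-\chi(\sigma^2)/\chi(-x^2)$. This factor cancels the pole at $\sigma^2=-x^2$. Each integrand therefore lies in $\mathcal V$, and so does $\psi$. Moreover,
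$$
|\psi-(\rho^2-\sigma\rho)|\le\frac{4r}\pi\int_0^\infty e^{-2\Lambda'x}dx\le\frac r{\Lambda'}.
$$
Thus $F=1-\psi/\rho^2$ satisfies $|F\rho-\sigma|\le1/\Lambda'\le\varepsilon'\sigma$ for all $\sigma\ge\sigma_0:=1/(\varepsilon'\Lambda')$.

Evaluate $S_n(\hat Y)$, multiply it by $\psi$ using (18) with $w=r_k^2$, and return
$$
\hat Y-\psi S_n(\hat Y)=F\hat Y+(1-F)m'\tanh(m'\hat Y/\rho^2).
$$
This sampler is explicit. For $m'=0$, its output is $\mathcal T(\hat Y)$. For $m'=m$, its $L^2$ distance from $\mathcal T(\hat Y)$ is at most
$$
|1-F|\Big(2me^{-m^2/\rho^2}+m\,\mathbb P(|\hat Y|<m/2)^{1/2}\Big)=O(|1-F|\rho^2)=O(r^2+\varepsilon'\sigma),
$$
by (15) with $p=4$ and (20). Since $r^2=o(\sigma_0)$, the total error is $(O(\varepsilon')+o(1))\sigma$. A small enough constant $\varepsilon'$ completes the proof of Theorem 5(b).

**The equilibrium sampler.** Let $\nu=\pi^2/\log(40/\varepsilon)$. Poisson summation gives
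$$
\left|\frac\nu\pi\sum_{j\in\mathbb Z}\operatorname{sech}(j\nu-y)-1\right|\le2\sum_{l\ge1}\operatorname{sech}(\pi^2l/\nu)\le\frac{4\varepsilon}{39}\qquad(y\in\mathbb R).
$$
Keep the indices with $\log(\sigma_0/2)-K\le j\nu\le K$, where $K$ is large and depends only on $\varepsilon$. Define
$$
\Phi(x)=\frac{2\nu}\pi\sum_j\frac{x^2e^{j\nu}}{x^2+e^{2j\nu}}=x\cdot\frac\nu\pi\sum_j\operatorname{sech}(j\nu-\log x).
$$
Then $|\Phi(x)/x-1|\le\varepsilon/9$ on $[\sigma_0/2,1]$. Consequently $F=\Phi(\sigma/\rho)/\Phi(1)$ satisfies $|F\rho-\sigma|\le\varepsilon\sigma/4$ on $[\sigma_0,1]$.

As a function of $\sigma^2$, $F$ is rational and tends to $1$ at infinity. Its poles are simple and lie at $-w_j$, where $w_j=r^2e^{2j\nu}/(1+e^{2j\nu})\in(0,r^2)$. Hence $\psi=\rho^2(1-F)$ is a linear combination of $1$ and the functions $1/(\sigma^2+w_j)$. By (18), multiplication by $\psi$ takes $\nu^{-1}\log(1/\sigma_0)+O_\varepsilon(1)$ free indices.

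It remains to produce the sign in $\mathcal T$. Use one more free index, with $w=r^2$, to compute $\hat Y/\rho^2$. For a constant $L'$, use index $n$ to form
$$
\tilde S=S_n(L'\hat Y)-(L'-1)\frac{\hat Y}{\rho^2}=\frac{\hat Y-m'\tanh(m'L'\hat Y/\rho^2)}{\rho^2},
$$
and return $\hat Y-\psi\tilde S$.

By Lemma 6, $|\hat Y|\ge\rho|z|/2$. As $L'\to\infty$, the output therefore converges to $\mathcal T(\hat Y)$ in $L^2$, uniformly in $\sigma$. Choose $L'$, and then the constants $L$, so that the difference is $o(\sigma_0)$.

There are enough free indices to take $\log(1/\sigma_0)=(\nu-o(1))T$. Since $\nu<10$, (19) applies and bounds the error by $(3\varepsilon/4+o(1))\sigma\le\varepsilon\sigma$. Give all unused indices zero coefficients. The system is triangular and each implicit row has exactly one solution, so the equilibrium is unique. This completes the proof of Theorem 5(c). ∎
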